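\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Recovery in Noisy Quantitative Group Testing:\\ Sharp Thresholds for the Bernoulli Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy quantitative tests are needed when one test matrix must work for every set of $k=n^\theta$ defectives, with the error probability taken over the noise alone. The noise is either Gaussian with variance $k/(4s)$, or a Z-channel with false-negative probability $p$ and $s=(1-p)/(2p)$. Both $s>0$ and $\theta\in(0,1)$ are fixed. For the Bernoulli$(1/2)$ design, we prove that exact recovery has a sharp threshold at
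\[
\max\Bigl\{\frac{k\ln(n/k)}{U(s)},\ \frac{2(1+\sqrt\theta)^2}{s}\,k\ln n\Bigr\}\ \text{tests},
\qquad U(s)=\max_{\kappa\ge0}\Bigl\{\ln(1+\kappa)-\frac{\kappa^2}{2s}\Bigr\}.
\]
The rate $U(s)$ is strictly below the rate $\frac12\ln(1+s)$ that applies when the defective set is fixed before the matrix is drawn. We also find the threshold of the least squares estimator on this design, in which $U$ is replaced by a strictly smaller rate. Finally, under Gaussian noise, no binary matrix has a uniform rate above $U(2s)$, which is less than $\frac12\ln(1+s)$ for $s\ge15$. Our decoders use exhaustive search.
\end{abstract}

\section{Introduction}
In quantitative group testing (QGT), $k$ of $n$ items are defective, and each test counts the defectives in a pool. Li, Sangwan, Li and Mazumdar~\cite{LSLM} bounded the number of non-adaptive tests needed when the counts are noisy. Their guarantees are \emph{per instance}: the defective set is fixed first, and the error probability is averaged over a Bernoulli$(1/2)$ matrix and the noise. Such a guarantee does not cover a defective set that depends on the matrix, which matters when one matrix is published and reused. We determine how far their least squares guarantees extend to \emph{uniform recovery}, where a single matrix must have small error probability for every defective set.

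\subsection{Noiseless Model}
Without noise, uniform recovery means that distinct defective sets give distinct outcomes. Random matrices achieve this with $O(k\ln(n/k)/\ln k)$ tests~\cite{GK}, matching the order of Djackov's lower bound~\cite{Dja}. With noise, distinct outcomes are not enough, because a set may have exponentially many competitors whose outcomes are merely close to its own.

\subsection{Additive Gaussian Noise Model}
Write $s=k/(4\sigma^2)$ for noise variance $\sigma^2$, and $C(s)=\frac12\ln(1+s)$. The converse argument of~\cite{LSLM} shows that every binary design needs $(1-o(1))k\ln(n/k)/C(s)$ tests. That paper gives an upper bound of the same order for the least squares estimator (LSE), which it uses as the benchmark for statistical optimality.

Sharp constants in related linear models were obtained by Jin, Kim and Rao~\cite{JKR}, Joseph and Barron~\cite{JB}, and Scarlett and Cevher~\cite{SC}. These results average over the design or the signal. Worst-case bounds for fixed designs are known up to constant factors~\cite{ASZ,Ver}. We know of no earlier sharp threshold for uniform recovery in noisy QGT.

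\subsection{Noisy Z-Channel}
In this model, each defective in a pool is missed independently with probability $p$. Hahn-Klimroth and Kaaser~\cite{HK} analyzed a greedy decoder that uses $O(k\ln n)$ tests. For fixed $p$ and the Bernoulli design, \cite{LSLM} gives upper and lower bounds of order $k\ln(n/k)$. These guarantees are again per instance. With this design the noise variance is of order $k$, so we treat the Z-channel together with Gaussian noise at fixed $s$.

\subsection{Other Related Work}
Dueck~\cite{Due} showed that maximal and average error can lead to different capacity regions for discrete multi-user channels. The gap studied here is of the same kind. Chen, Li, Tian and Zhu~\cite{CLTZ} separate oblivious and adaptive models for real-valued variable selection.

Two ideas in our proofs come from earlier work. Lemma~\ref{lem:count} follows the truncated second moment approach that Venkataramanan and Tatikonda~\cite{VT} used for Gaussian sparse regression codes, boosted by concentration as in Frieze~\cite{Fri}. The term $(1+\sqrt\theta)^2$ in our thresholds is the familiar exact-recovery boundary from variable selection~\cite{GJWY}.

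\subsection{Our Contributions}
All results assume that $k=\lceil n^\theta\rceil$ is known and that $\theta$ and $s$ are fixed. Table~\ref{tab} places them next to the bounds of~\cite{LSLM}.
\begin{itemize}
\item We find the uniform recovery threshold of the Bernoulli$(1/2)$ design in both noise models. It replaces $C(s)$ by a smaller rate $U(s)$. As $s\to\infty$, the loss is equivalent to dividing $s$ by $e$.
\item We find the uniform recovery threshold of the LSE on the same design. Its rate $L(s)$ is strictly below $U(s)$. The rate $U(s)$ is attained by adding one constraint to least squares.
\item Under Gaussian noise, we show that no binary matrix has a uniform rate above $U(2s)$. Hence, for $s\ge15$, no choice of matrix restores the rate $C(s)$.
\end{itemize}
The loss comes from defective sets whose counts all stay unusually close to $k/2$. They form an exponentially small fraction of all sets, so a per-instance analysis ignores them. Above rate $U(s)$, they are too crowded to be told apart.

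\medskip\noindent\textbf{Organization.} Section~\ref{sec:pre} defines the models and decoders. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The Appendix proves five supporting lemmas.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
\textbf{Criterion}&\textbf{Noise}&\textbf{Design, decoder}&\textbf{Number of tests (first order)}&\textbf{Source}\\
\hline
Per instance&Both&Bernoulli, LSE&$O(k\ln(n/k))$&\cite{LSLM}\\
Per instance&Gaussian&Any, any&at least $k\ln(n/k)/C(s)$&\cite{LSLM}\\
Per instance&Both&Bernoulli, LSE&at most $c_C\,k\ln n$&Theorem~\ref{thm:L}\\
\hline
Uniform&Both&Bernoulli, best decoder&exactly $c_U\,k\ln n$&Theorem~\ref{thm:U}\\
Uniform&Both&Bernoulli, LSE&exactly $c_L\,k\ln n$&Theorem~\ref{thm:L}\\
Uniform&Gaussian&Any, any&at least $k\ln(n/k)/U(2s)$&Theorem~\ref{thm:all}\\
\hline
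\end{tabular}
\caption{Bounds for fixed $s$ and $\theta$. The constants $c_C\le c_U\le c_L$ are defined in \eqref{eq:c}.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Basic Notations}
The norm $\|\cdot\|$ is Euclidean. The letter $K$ denotes positive constants that do not depend on $n$ and may change between occurrences. The notation $\widetilde O$ hides powers of $\ln n$, and ``w.h.p.'' means with probability $1-o(1)$. We use the Bernstein, Hoeffding and bounded differences inequalities as in~\cite{BLM}.

\subsection{Quantitative Group Testing}
Fix $\theta\in(0,1)$ and $c>0$. Let $k=\lceil n^\theta\rceil$ and $m=\lceil ck\ln n\rceil$, and call $R=(1-\theta)/c$ the \emph{rate}. Then
\begin{equation}\label{eq:binom}
\binom nk=e^{Rm+o(m)},\qquad \binom n\ell\le e^{(\ell/k)Rm+o(m)}\quad\text{uniformly for }\ell\le2k .
\end{equation}
The defective set is a $k$-set $D\subset[n]$. The test matrix is $A\in\{0,1\}^{m\times n}$, and test $t$ contains $k_t=\sum_{j\in D}a_{t,j}$ defectives. In the \emph{Bernoulli design}, the entries of $A$ are independent fair bits.

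A decoder $\widehat D$ is a function of $A$ and the outcomes $y$. Its maximal error is
\[
\Pm(A,\widehat D)=\max_{|D|=k}\Pr(\widehat D\ne D\mid A,D).
\]
Uniform recovery means $\Pm\to0$.

\subsection{Observation Models}
\paragraph{Additive Gaussian noise model}
The outcomes are independent, with $y_t\sim\mathcal N(k_t,\sigma^2)$ and $\sigma^2=k/(4s)$ for a fixed $s>0$. We put $Y_t=(y_t-k/2)/\sigma$.

\paragraph{Noisy Z-channel model}
The outcomes are independent, with $y_t\sim\mathrm{Bin}(k_t,1-p)$ for a fixed $p\in(0,1)$. We put $s=(1-p)/(2p)$, $\nu^2=kp(1-p)/2$ and $Y_t=(y_t-(1-p)k/2)/\nu$.

\medskip
Define the centered columns $b_j\in\mathbb R^m$, their sums, and their common squared norm by
\[
b_{j,t}=\sqrt{s/k}\,(2a_{t,j}-1),\qquad b_S=\sum_{j\in S}b_j,\qquad \En=\|b_j\|^2=sm/k\sim sc\ln n .
\]
Both models then read
\[
Y=b_D+N .
\]
Given $A$ and $D$, the $N_t$ are independent, centered and subgaussian with a constant variance proxy. Their law depends only on the columns in $D$. In the Gaussian model $\mathrm{Var}(N_t)=1$, and in the Z-channel model
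\begin{equation}\label{eq:var}
\mathrm{Var}(N_t)=2k_t/k=1+b_{D,t}/\sqrt{sk}.
\end{equation}

\subsection{Decoding methods}
\subsubsection{Least Squares Estimator}
The LSE of~\cite{LSLM} minimizes $\|Y-b_{D'}\|$ over all $k$-sets $D'$.

\subsubsection{Screened Least Squares Estimator}
Put $\eta=(\ln n)^{-1/4}$. The \emph{screened LSE} minimizes $\|Y-b_{D'}\|$ over the $k$-sets that satisfy
\begin{equation}\label{eq:screen}
\sum_{j\in D'}\bigl|\ip{Y-b_{D'}}{b_j}\bigr|\le\eta m .
\end{equation}
It fails if there is no such set. The constraint asks that the residual of a candidate be nearly orthogonal to the candidate's own columns, as true noise would be.

\section{Main Results}\label{sec:main}
Three rates appear in the results. The first two are
\begin{equation}\label{eq:U}
C(s)=\tfrac12\ln(1+s),\qquad
U(s)=\max_{\kappa\ge0}\Bigl\{\ln(1+\kappa)-\frac{\kappa^2}{2s}\Bigr\}=\ln(1+\tau)-\frac{\tau}{2(1+\tau)},
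\end{equation}
where the maximizer $\tau>0$ solves $\tau(1+\tau)=s$. For the third, let $I(u)=\frac12(u-1-\ln u)$ on $(0,1]$, with decreasing inverse $I^{-1}$. For $P>0$ and $w\in[0,1]$, let
\begin{equation}\label{eq:r}
r(P,w)=\frac12\max_{q\ge1}\Bigl\{\ln q+\frac{(q-1)w}{q}-\frac{(q-1)^2}{qP}\Bigr\}.
\end{equation}
This is positive, continuous and increasing in $w$, so $x=r(s,I^{-1}(x))$ has a unique solution $x>0$. We call it $L(s)$. Lemma~\ref{lem:calc} shows that $L(s)<U(s)<C(s)$ for every $s>0$. For $\Phi\in\{C,U,L\}$, put
\begin{equation}\label{eq:c}
c_\Phi=\max\Bigl\{\frac{1-\theta}{\Phi(s)},\ \frac{2(1+\sqrt\theta)^2}{s}\Bigr\}.
\end{equation}

\subsection{Optimal decoding with the Bernoulli design}
\begin{theorem}[Uniform recovery threshold]\label{thm:U}
Consider either model of Section~\ref{sec:pre}, with $\theta,s,c$ fixed and $A$ drawn from the Bernoulli design.
\begin{itemize}
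\item If $c>c_U$, the screened LSE has $\Pm\to0$ in probability over $A$.
\item If $c<c_U$, then $\inf_{\widehat D}\Pm(A,\widehat D)\to1$ in probability over $A$.
\end{itemize}
\end{theorem}

\subsection{Least squares decoding with the Bernoulli design}
\begin{theorem}[Uniform recovery threshold of the LSE]\label{thm:L}
In the setting of Theorem~\ref{thm:U}, the LSE satisfies the following.
\begin{itemize}
\item If $c>c_L$, then $\Pm\to0$ in probability over $A$.
\item If $c<c_L$, then $\Pm\to1$ in probability over $A$.
\item If $c>c_C$, then for each fixed $D$ the error probability, averaged over $A$, tends to $0$.
\end{itemize}
\end{theorem}

The last item follows standard lines~\cite{JB,SC} and is included for comparison. The three constants are distinct whenever $\ln(1+s)/s\le(1-\sqrt\theta)/(1+\sqrt\theta)$, since the first term in \eqref{eq:c} then dominates.

For example, take the Z-channel with $p=0.2$ and $\theta\le0.08$. Per-instance recovery is possible with about $1.82\,k\ln(n/k)$ tests. The uniform threshold is about $2.26\,k\ln(n/k)$, and the uniform threshold of the LSE is about $3.22\,k\ln(n/k)$.

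\subsection{Arbitrary test designs}
\begin{theorem}[Converse for every binary matrix]\label{thm:all}
Consider the Gaussian model with $\theta,s,c$ fixed. If $c<(1-\theta)/U(2s)$, then $\Pm\to1$ for every sequence of binary $m\times n$ matrices and decoders.
\end{theorem}

By Lemma~\ref{lem:calc}, $U(2s)<C(s)$ for $s\ge15$. As $s\to\infty$, \eqref{eq:U} gives $U(s)=C(s/e)+o(1)$. In this limit, uniformity costs a factor $e$ in noise variance with the Bernoulli design, and at least $e/2$ with any binary design.

\section{Proofs of Theorem \ref{thm:U}, \ref{thm:L} and \ref{thm:all}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:U}}
\subsubsection{Screened LSE achievability}\label{sec:ach}
\begin{proof}
Put $R'=U(s)>R$. Call $A$ \emph{good} if it satisfies Lemma~\ref{lem:geo} with this $R'$ and the constant $\delta$ chosen in Step 3. This holds w.h.p.

Call $N$ \emph{regular for} a set $W\subset[n]$ if
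\[
\bigl|\|N\|^2-m\bigr|\le\eta m\qquad\text{and}\qquad\sum_{j\in W}|\ip{N}{b_j}|\le\eta m .
\]
For good $A$ we have $\|b_D\|^2=O(m)$, so \eqref{eq:var} gives $\E\|N\|^2=m(1+O(k^{-1/2}))$. Also $\E|\ip N{b_j}|=O(\sqrt{\ln n})$. By the Chebyshev and Markov inequalities, $N$ is w.h.p.\ regular for any fixed $W$ of size $O(k)$, uniformly in good $A$, $D$ and $W$. In particular, $D$ satisfies \eqref{eq:screen} w.h.p.

A \emph{rival} is a $k$-set $D'\ne D$ that satisfies \eqref{eq:screen} and $\|Y-b_{D'}\|\le\|N\|$. The last inequality is equivalent to
\begin{equation}\label{eq:rival}
\ip{N}{b_{D'}-b_D}\ge\tfrac12\|b_{D'}-b_D\|^2 .
\end{equation}
We show that w.h.p.\ the matrix is such that every $D$ has a rival with probability $o(1)$, uniformly in $D$.

\smallskip\noindent\emph{Step 1: rivals close to $D$.}
Let $A$ be good and let $\delta_1>0$ be small. For $|S|=\ell\le\delta_1k$ and $|a|\le1$, we claim that
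\begin{equation}\label{eq:mgf}
\ln\E e^{a\ip N{b_S}}\le(1+\zeta)a^2\ell\En/2,\qquad\zeta=K\sqrt{\delta_1}.
\end{equation}
For Gaussian noise this follows from Lemma~\ref{lem:geo}(a). For the Z-channel, $a\ip N{b_S}$ is a sum of independent centered Bernoulli variables with coefficients $ab_{S,t}/\nu=O(\delta_1)$. By Taylor expansion and \eqref{eq:var}, the left side of \eqref{eq:mgf} is at most
\[
(1+O(\delta_1))\,\frac{a^2}{2}\sum_tb_{S,t}^2\bigl(1+b_{D,t}/\sqrt{sk}\bigr).
\]
Since $|b_{S,t}|\le\ell\sqrt{s/k}$, the terms containing $b_{D,t}$ sum to at most $(\ell/k)\|b_S\|\|b_D\|=O(\sqrt{\delta_1})\,\ell\En$. This proves \eqref{eq:mgf}. Therefore, for $0<a\le1$,
\[
\Pr\bigl(\pm\ip N{b_S}\ge a\ell\En\bigr)\le e^{-(1-\zeta)a^2\ell\En/2}.
\]

Suppose that $D'$ is a rival and that $S=D\setminus D'$ and $T=D'\setminus D$ have size $\ell\le\delta_1k$. By \eqref{eq:rival} and Lemma~\ref{lem:geo}(a), either
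\[
\ip N{b_T}\ge\frac{1-\zeta}{1+\sqrt\theta}\,\ell\En\qquad\text{or}\qquad-\ip N{b_S}\ge\frac{(1-\zeta)\sqrt\theta}{1+\sqrt\theta}\,\ell\En .
\]
As $sc>2(1+\sqrt\theta)^2$, we can fix $\delta_1,\varepsilon>0$ so that these events have probabilities at most $n^{-(1+\varepsilon)\ell}$ and $k^{-(1+\varepsilon)\ell}$. Sum the first bound over at most $n^\ell$ sets $T$, the second over at most $k^\ell$ sets $S$, and both over $\ell\ge1$. The total is $o(1)$.

\smallskip\noindent\emph{Step 2: rivals lie mostly in one set of size $O(k)$.}
We need a failure probability small enough for a union bound over all $D$. We obtain it by running the experiment several times on the same matrix.

Fix $\delta\in(0,\delta_1)$ and an integer $\Lambda$ with $\Lambda\delta(R'-R)>R+2$. Given $A$ and $D$, let $N^1,\dots,N^\Lambda$ be independent copies of the noise. For $k$-sets $D_1,\dots,D_\Lambda$, write
\[
W_0=D,\qquad W_i=W_{i-1}\cup D_i,\qquad O_i=D_i\cap W_{i-1},\qquad T_i=D_i\setminus W_{i-1}.
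\]
Call the sequence a \emph{chain} if, for each $i$, the noise $N^i$ is regular for $W_{i-1}$, the set $D_i$ is a rival of $D$ under $N^i$, and $|T_i|\ge\delta k$.

We bound the expected number of chains for a fixed $D$, averaging over $A$ as well. Expose the columns in $D$ and all the $N^i$. The other columns remain independent and uniform. Suppose that $D_1,\dots,D_{i-1}$ have been chosen and their columns exposed. There are at most $2^{\Lambda k}=e^{o(m)}$ choices of $O_i$. By \eqref{eq:binom}, there are at most $e^{\gamma Rm+o(m)}$ choices of $T_i$ of size $\gamma k$.

The vector $h=b_D+N^i-b_{O_i}$ is already determined, and the residual of $D_i$ is $h-b_{T_i}$. Extending the chain requires
\[
\|h-b_{T_i}\|^2\le(1+\eta)m\qquad\text{and}\qquad\ip{h-b_{T_i}}{b_{T_i}}\ge-\eta m .
\]
Lemma~\ref{lem:tail}(c) and Lemma~\ref{lem:calc}(a) give
\begin{equation}\label{eq:ext}
\Pr(O_i\cup T_i\text{ extends the chain}\mid\text{exposed variables})\le e^{-\gamma R'm+o(m)} .
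\end{equation}
There are at most $k$ values of $\gamma\ge\delta$. So each step multiplies the expected count by at most $e^{-\delta(R'-R)m+o(m)}$. Summed over all $D$, the expected number of chains is at most $e^{-2m+o(m)}$. By Markov's inequality, w.h.p.\ $A$ is good and
\[
\Pr(\text{a chain exists}\mid A,D)\le e^{-m}\qquad\text{for every }D .
\]

Fix such an $A$ and any $D$. For $W\supseteq D$, let $\pi(W)$ be the probability that $N$ is regular for $W$ and some rival has at least $\delta k$ items outside $W$. If $\pi(W)>e^{-m/\Lambda}$ whenever $|W|\le\Lambda k$, we could build a chain step by step with probability greater than $e^{-m}$. Hence some set $W=W(A,D)$ of size at most $\Lambda k$ has $\pi(W)\le e^{-m/\Lambda}$. Since $N$ is w.h.p.\ regular for this set, w.h.p.\ every rival has fewer than $\delta k$ items outside it.

\smallskip\noindent\emph{Step 3: the remaining rivals.}
At most $e^{\delta Rm+o(m)}$ sets $D'$ have fewer than $\delta k$ items outside $W(A,D)$, and this family does not depend on the noise. If $|D\setminus D'|>\delta_1k$, Lemma~\ref{lem:geo}(b) gives $\|b_{D'}-b_D\|^2\ge2\delta_1sI^{-1}(2R')m$. By subgaussianity, \eqref{eq:rival} then has probability at most $e^{-c_1m}$, where $c_1>0$ does not depend on $\delta$. Choosing $\delta<c_1/R$ and taking a union bound completes the proof.
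\end{proof}

\subsubsection{Converse Bound}\label{sec:conv}
\begin{proof}
\emph{Case 1: $R>U(s)$.}
Apply Lemma~\ref{lem:count} with $h=0$ and $\beta=\tau/s$, where $\tau$ is as in \eqref{eq:U}. Then $d=\tau$ and $J=U(s)-\frac12\ln(1+\tau)$. For small $\varepsilon>0$, w.h.p.\ at least
\[
e^{(R-U(s)-\varepsilon)m}(1+\tau)^{m/2}
\]
sets $D$ have $\|b_D\|^2\le(\tau+\varepsilon)m$. If a decoder succeeded on each of them with probability bounded away from zero, Lemmas~\ref{lem:geo}(a) and~\ref{lem:pack} would bound their number by $(1+\tau+\varepsilon)^{m/2}e^{o(m)}$. For small $\varepsilon$ this is a contradiction.

\smallskip\noindent\emph{Case 2: $sc<2(1+\sqrt\theta)^2$.}
Fix $D$. We show that w.h.p.\ some exchange of one item strictly increases the likelihood. Condition on all counts $k_t$ and outcomes $y_t$. W.h.p.\ they satisfy
\[
\|b_D\|_\infty,\ \|N\|_\infty\le\ln n,\qquad\|N\|^2\sim m,\qquad|\ip N{b_D}|\le\sqrt m\ln n .
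\]
We claim that they determine a vector $\widetilde N$ with $\|\widetilde N-N\|_\infty=\widetilde O(k^{-1/2})$ such that replacing $i\in D$ by $j\notin D$ changes the log-likelihood by
\begin{equation}\label{eq:llr}
\ip{\widetilde N}{b_j-b_i}-\tfrac12\|b_j-b_i\|^2+o(1).
\end{equation}
For Gaussian noise take $\widetilde N=N$. For the Z-channel, put $\Delta=2\sqrt{s/k}$ and
\[
\xi_t=\frac{y_t-(1-p)k_t}{pk_t}=\Delta N_t+\widetilde O(1/k).
\]
Lowering $k_t$ by one multiplies the likelihood by $1-\xi_t$. Raising it by one multiplies the likelihood by
\[
\frac{p(k_t+1)}{k_t+1-y_t}=\bigl(1-\xi_t+\Delta^2+\widetilde O(k^{-3/2})\bigr)^{-1}.
\]
With $\widetilde N_t=\xi_t/\Delta+(\xi_t^2-\Delta^2)/(2\Delta)$, the logarithms of these factors are $\mp\Delta\widetilde N_t-\Delta^2/2+\widetilde O(k^{-3/2})$. Summing over $t$ gives \eqref{eq:llr}.

Under the conditioning, the columns outside $D$ are still independent and uniform. The rows restricted to $D$ are independent, each uniform among binary vectors of its weight. Thus every $V_j=\ip{\widetilde N}{b_j}$ is a sum of independent terms of size $\widetilde O(k^{-1/2})$, with total variance $(1+o(1))\En$. Its mean is $0$ for $j\notin D$, and $\ip{\widetilde N}{b_D}/k=o(1)$ for $j\in D$.

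We use Kolmogorov's exponential bounds~\cite[Theorem 5.2.2]{Sto}. If $X$ is a sum of independent centered terms bounded by $B$, with total variance $V$, then $\ln\Pr(X>x)\sim-x^2/(2V)$ for $x>0$ with $x^2/V\to\infty$ and $xB/V\to0$. For fixed $\varepsilon\in(0,1)$ and large $n$, it follows that
\[
\Pr\bigl(V_j>(1-\varepsilon)\sqrt{2\En\ln n}\bigr)\ge n^{-1+\varepsilon},\qquad
\Pr\bigl(V_i<-(1-\varepsilon)\sqrt{2\En\ln k}\bigr)\ge k^{-1+\varepsilon}.
\]
The $V_j$ with $j\notin D$ are independent. The vector $(V_i)_{i\in D}$ is a sum of independent random permutations of fixed vectors. It is therefore negatively associated~\cite{JP}, and in particular $\Pr(V_i\ge x\text{ for all }i\in D)\le\prod_i\Pr(V_i\ge x)$. So w.h.p.\ some $j\notin D$ and $i\in D$ satisfy both displayed events.

For small $\varepsilon$, our assumption on $c$ then gives $V_j-V_i\ge(1+\varepsilon)\En$. Lemma~\ref{lem:geo}(a) gives $\frac12\|b_j-b_i\|^2\sim\En$, so \eqref{eq:llr} is positive. Hence maximum likelihood succeeds with probability $o(1)$, averaged over $A$ and a uniformly random $D$. For each $A$, it maximizes the success probability averaged over $D$. Markov's inequality now gives the claim.
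\end{proof}

\subsection{Proof of Theorem \ref{thm:L}}
\subsubsection{LSE achievability}
\begin{proof}
Follow Section~\ref{sec:ach} with $R'=L(s)>R$, and drop \eqref{eq:screen} from the definition of a rival. Only \eqref{eq:ext} needs a new proof.

Let $|T_i|=\gamma k$ and $|D\triangle O_i|=\alpha k$. Since $|O_i|=(1-\gamma)k$, we have $\gamma\le\alpha\le2-\gamma$. Add to the definition of a chain the requirement
\[
\|b_D-b_{O_i}\|^2\ge\alpha sI^{-1}(\alpha R')\,m .
\]
It depends only on exposed columns, and it holds automatically when $A$ is good. Together with the regularity of $N^i$, it gives
\[
\|h\|^2\ge(1+w\gamma s-3\eta)m,\qquad w=\min\{1,\alpha I^{-1}(\alpha R')/\gamma\}.
\]
Lemma~\ref{lem:tail}(b) bounds the probability in \eqref{eq:ext} by $e^{-r(\gamma s,w)m+o(m)}$, and Lemma~\ref{lem:calc}(b) gives $r(\gamma s,w)\ge\gamma R'$.
\end{proof}

\subsubsection{Converse Bound}
\begin{proof}
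By Case 2 of Section~\ref{sec:conv}, we may assume $R>L(s)$. Then some $u\in(0,1)$ has $I(u)<R$ and $r(s,u)<R$. We find a set of small norm in the first half of the columns, and then a better fit to its outcomes in the second half.

Apply Lemma~\ref{lem:count} to the first half with $h=0$ and $1+\beta s=1/u$, so that $d=us$ and $J=I(u)$. W.h.p.\ we can select, using only these columns, a set $D$ with $\|b_D\|^2\le(us+\varepsilon)m$ such that any $\delta m$ coordinates contribute at most $\varepsilon m$. Let $Y=b_D+N$ be its outcome vector. W.h.p.\ $\|N\|^2\sim m$ and $\|Y\|^2\le(1+us+2\varepsilon)m$.

At most $\delta m$ coordinates of $b_D$ exceed $\sqrt{(us+\varepsilon)/\delta}$ in absolute value. Set them to zero, and do the same to the coordinates of $N$ that exceed a large constant in absolute value. The sum $h$ of the truncated vectors is independent of the second half of the columns. W.h.p.,
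\[
\|h\|_\infty\le K_\varepsilon,\qquad\|Y-h\|\le2\sqrt{\varepsilon m},\qquad\|h\|^2\le(1+us+O(\sqrt\varepsilon))m .
\]

The maximizer $q=1+\beta s$ in $r(s,u)$ satisfies $s(q+u)=q^2-1$. In the notation of Lemma~\ref{lem:count}, this gives $d(\beta,1+us)=1$ and $J(\beta,1+us)=r(s,u)$. A slightly larger $\beta$, chosen independently of $\varepsilon$, has $d<1$ and $J<R$. Both $d$ and $J$ are continuous and increasing in their second argument.

For small $\varepsilon$, Lemma~\ref{lem:count} therefore gives w.h.p.\ a set $D'$ in the second half with
\[
\|Y-b_{D'}\|^2\le(1-\varepsilon)m<\|N\|^2 .
\]
So the LSE fails on $D$ w.h.p.\ over the matrix and the noise. Markov's inequality gives $\Pm\to1$ in probability.
\end{proof}

\subsubsection{Per-instance achievability}
\begin{proof}
Fix $D$. Step 1 of Section~\ref{sec:ach} excludes rivals with $|D\setminus D'|\le\delta_1k$. By Bernstein's inequality and a union bound over $2^k$ sets, w.h.p.\ every $S\subseteq D$ has $\|b_S\|^2\ge(1-\eta)|S|\En$. If $N$ is also regular for $D$, then $h=b_S+N$ satisfies $\|h\|^2\ge(1+\gamma s-o(1))m$, where $\gamma=|S|/k$.

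Let $\gamma>\delta_1$. By Lemma~\ref{lem:tail}(b), replacing $S$ by a given set outside $D$ produces a rival with probability at most $e^{-r(\gamma s,1)m+o(m)}$. Here $r(\gamma s,1)=C(\gamma s)\ge\gamma C(s)$. There are at most $e^{\gamma Rm+o(m)}$ such replacements, and $R<C(s)$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
Suppose that $R>U(2s)$ and that $\Pm$ stays bounded away from $1$ along a subsequence. In this proof, let $\tau(1+\tau)=2s$, $\beta=1/(1+\tau)$ and $\rho=\tau/(1+\tau)$.

Choose $k$ disjoint blocks of $B=\lfloor n/k\rfloor$ items uniformly at random. Given the blocks, form $D$ and $D'$ independently by taking one uniform item from each block. We estimate
\[
Q=\E\exp\bigl(-\beta\|b_D-b_{D'}\|^2/2\bigr)
\]
in two ways.

For the upper bound, condition on the blocks and on $D'$. Group the $B^k=e^{Rm+o(m)}$ choices of $D$ by the integer part of $\|b_D-b_{D'}\|^2$. There are polynomially many groups, so Lemma~\ref{lem:pack} gives
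\begin{equation}\label{eq:Qup}
Q\le e^{-Rm+o(m)}\max_{v\ge0}(1+v)^{m/2}e^{-\beta vm/2}=(1+\tau)^{m/2}e^{-(R+\rho/2)m+o(m)} .
\end{equation}

For the lower bound, let $\varphi_i(g)$ be the average of $e^{\mathrm i\ip g{b_j}}$ over block $i$. The formula for the Gaussian characteristic function gives
\[
Q=\E\prod_{i=1}^k|\varphi_i(g)|^2,\qquad g\sim\mathcal N(0,\beta\,\mathrm{Id}).
\]
The integrand is nonnegative, so we may restrict to any event.

Let $\psi(g)=\frac1n\sum_j\cos\ip g{b_j}$. Under the narrower law $\mathcal N(0,\beta^2\mathrm{Id})$, its mean is
\[
\mu=e^{-\beta^2\En/2}=e^{-\rho m/(4k)}=n^{-\Theta(1)} .
\]
Since $\psi\le1$, the event $\psi\ge\mu/2$ has probability at least $\mu/2$ under this law. Let $G$ be its intersection with $\{\|g\|^2\ge(1-m^{-1/4})\beta^2m\}$, which removes probability at most $e^{-\Omega(\sqrt m)}$. On $G$, the density of $\mathcal N(0,\beta\,\mathrm{Id})$ relative to $\mathcal N(0,\beta^2\mathrm{Id})$ is at least $(1+\tau)^{-m/2}e^{\rho m/2-o(m)}$. Hence, under the original law,
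\[
\Pr(g\in G)\ge(1+\tau)^{-m/2}e^{\rho m/2-o(m)} .
\]

Next, $R>U(2s)=\ln(1+\tau)-\rho/2\ge\rho/2$, so $B\mu^2=e^{(R-\rho/2+o(1))m/k}=n^{\Omega(1)}$. Fix $g\in G$. Hoeffding's inequality for sampling without replacement~\cite{Hoe} gives $\Pr(\mathrm{Re}\,\varphi_i(g)<\mu/4)\le e^{-B\mu^2/32}$. So w.h.p.\ all blocks have $|\varphi_i(g)|\ge\mu/4$. Since $(\mu/4)^{2k}=e^{-\rho m/2-o(m)}$, we obtain
\[
Q\ge(1+\tau)^{-m/2}e^{-o(m)} .
\]
Comparing with \eqref{eq:Qup} gives $R\le\ln(1+\tau)-\rho/2=U(2s)$, a contradiction.
\end{proof}

\section{Future Directions}
Our thresholds are sharp for the Bernoulli design, but we have not identified the best design. Under Gaussian noise, a gap remains between the rate $U(s)$ and the upper bound $\min\{U(2s),C(s)\}$. For the Z-channel, our converse covers only the Bernoulli design. It would also be useful to know whether some design reaches the uniform threshold $c_U$ with a polynomial-time decoder.

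\section*{Appendix}
Lemmas~\ref{lem:tail}--\ref{lem:count} concern the Bernoulli design.

\begin{lemma}\label{lem:tail}
Fix $\delta>0$ and a sequence $\eta'=o(1)$. Let $Z$ be a signed sum of $\ell$ given distinct columns $b_j$, with $\delta k\le\ell\le2k$, and let $P=s\ell/k$. The following hold uniformly in $\ell$, $u\in[\delta,1]$, $w\in[0,1]$ and deterministic $h\in\mathbb R^m$.
\begin{enumerate}
\item[(a)] $\Pr(\|Z\|^2\le uPm)\le e^{-I(u)m+o(m)}$.
\item[(b)] If $\|h\|^2\ge(1+wP-\eta')m$, then $\Pr(\|h-Z\|^2\le(1+\eta')m)\le e^{-r(P,w)m+o(m)}$.
\item[(c)] $\Pr\bigl(\|h-Z\|^2\le(1+\eta')m,\ \ip{h-Z}Z\ge-\eta'm\bigr)\le e^{-U(P)m+o(m)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be the mass function of a sum of $\ell$ random signs. For $x\ge0$ in its support, put $z=(x+1)/(\ell+1)$. Then $f(x+2)/f(x)=(1-z)/(1+z)\le e^{-2z}$. Telescoping from the center and using Stirling's formula there gives, uniformly in $x$,
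\[
f(x)\le(1+o(1))\frac{2}{\sqrt{2\pi(\ell+1)}}\,e^{-x^2/(2(\ell+1))}.
\]
Let $G\sim\mathcal N(0,P')$ with $P'=s(\ell+1)/k=P+o(1)$. A Riemann sum of a nonnegative unimodal function is at most its integral plus the mesh times its maximum. Therefore
\begin{equation}\label{eq:cmp}
\E e^{-aZ_t^2+bZ_t}\le(1+o(1))\,\E e^{-aG^2+bG},
\end{equation}
uniformly for bounded $a\ge0$ and all real $b$.

By \eqref{eq:cmp}, for bounded $\beta\ge0$,
\[
\E e^{-\beta\|h-Z\|^2/2}\le(1+\beta P')^{-m/2}\exp\Bigl(-\frac{\beta\|h\|^2}{2(1+\beta P')}+o(m)\Bigr).
\]
Markov's inequality with $h=0$ and $1+\beta P=1/u$ gives (a). For (b), take $1+\beta P=q$, the maximizer in \eqref{eq:r}. It satisfies $P(q+w)=q^2-1$, so $\beta=(q+w)/(q+1)\le1$.

For (c), completing the square shows that, for every real $x$ and $\kappa\ge0$,
\[
\E\exp\Bigl(\frac{\kappa}{P'}G(x-G)-\frac{\kappa^2}{2P'}(x-G)^2\Bigr)
=\int\frac{e^{-((1+\kappa)z-\kappa x)^2/(2P')}}{\sqrt{2\pi P'}}\,dz=\frac1{1+\kappa}.
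\]
The value does not depend on $x$. Apply \eqref{eq:cmp} in each coordinate with $x=h_t$. Markov's inequality bounds the probability in (c) by $(1+\kappa)^{-m}e^{\kappa^2m/(2P)+o(m)}$. Now optimize over $\kappa$.
\end{proof}

\begin{lemma}\label{lem:geo}
Fix $R'>R$ and $\delta>0$. W.h.p., all disjoint $S,T\subset[n]$ with $|S|+|T|=\alpha k$ and $0<\alpha\le2$ satisfy:
\begin{enumerate}
\item[(a)] $\bigl|\|b_S-b_T\|^2/(\alpha sm)-1\bigr|\le K\sqrt\alpha$, where $K$ depends only on $c$;
\item[(b)] $\|b_S-b_T\|^2\ge\alpha sI^{-1}(\alpha R')\,m$, provided $\alpha\ge\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The squared coordinates of $b_S-b_T$, divided by $\alpha s$, are independent and uniformly subexponential with mean one. For large $K$, Bernstein's inequality bounds the failure probability of (a) for one pair by $n^{-3\alpha k}$. There are at most $(2n)^{\alpha k}$ pairs of that size.

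For (b), one pair fails with probability at most $e^{-\alpha R'm+o(m)}$ by Lemma~\ref{lem:tail}(a). By \eqref{eq:binom} there are at most $e^{\alpha Rm+o(m)}$ pairs. In both cases, sum over the sizes.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\beta,\varepsilon,K_0>0$. With $q=1+\beta s$, define
\[
d(\beta,v)=\frac sq+\frac v{q^2},\qquad J(\beta,v)=\frac12\Bigl(\ln q+\frac{\beta v}q-\beta d(\beta,v)\Bigr).
\]
There is $\delta>0$ with the following property. Let $h$ be deterministic with $\|h\|_\infty\le K_0$, evaluate $d$ and $J$ at $v=\|h\|^2/m$, and suppose $R\ge J+\varepsilon$. Then w.h.p., uniformly in $h$, a prescribed set of $\lfloor n/2\rfloor$ items contains at least $e^{(R-J-\varepsilon)m}$ $k$-sets $D$ such that
\[
\|h-b_D\|^2\le(d+\varepsilon)m\qquad\text{and}\qquad\sum_{t\in H}(h-b_D)_t^2\le\varepsilon m\ \text{ whenever }|H|\le\delta m .
\]
\end{lemma}
\begin{proof}
\emph{Tilting.} For a $k$-set $D$, let
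\[
\phi_t=\E e^{-\beta(h-b_D)_t^2/2},\qquad F_D=\prod_t\frac{e^{-\beta(h-b_D)_t^2/2}}{\phi_t}.
\]
By the central limit theorem, $\phi_t=q^{-1/2}e^{-\beta h_t^2/(2q)}+o(1)$, uniformly for $|h_t|\le K_0$. So the $\phi_t$ are bounded away from zero, and $\prod_t\phi_t=e^{-(J+\beta d/2)m+o(m)}$.

Let $\Pr^*$ be the law with density $F_D$. Under it, the rows are independent and the columns in $D$ are exchangeable. The variable $(h-b_D)_t^2$ has mean $s/q+h_t^2/q^2+o(1)$ and bounded variance. Hence $\|h-b_D\|^2=dm+o(m)$ w.h.p.\ under $\Pr^*$, and $\E^*\ln F_D=Jm+o(m)$.

For $S\subseteq D$, let $F_{D,S}=\E[F_D\mid b_j,\ j\in S]$. Then $\E^*\ln F_{D,S}$ equals $|S|m\ln2$ minus the entropy of the columns in $S$ under $\Pr^*$. By exchangeability this entropy is concave in $|S|$, so
\[
\E^*\ln F_{D,S}\le(|S|/k)\,\E^*\ln F_D .
\]
Under $\Pr^*$, $\ln F_{D,S}$ is a sum of $m$ independent terms. Each is the logarithm of a one-row density bounded by $1/\phi_t$, so it is bounded above and has bounded second moment. The one-sided Bernstein inequality bounds the probability of an upward deviation $xm$ by $e^{-x^2m/K}$ for $x\le1$. Since $2^k=e^{o(m)}$, the $o(m)$ terms below can be chosen so that the event
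\[
G_D=\Bigl\{\bigl|\|h-b_D\|^2-dm\bigr|\le o(m),\quad\ln F_{D,S}\le\frac{|S|}kJm+o(m)\ \text{ for all }S\subseteq D\Bigr\}
\]
has $\Pr^*(G_D)\to1$.

\smallskip\noindent\emph{Second moment.} Take $k$ disjoint blocks of $B=\lfloor n/(2k)\rfloor$ prescribed items. Let $X$ be the average of $F_D\mathbf 1_{G_D}$ over the $B^k=e^{Rm+o(m)}$ sets with one item in each block. Then $\E X\to1$. If $D\cap D'=S$, then
\[
\E[F_D\mathbf 1_{G_D}F_{D'}]=\E[F_D\mathbf 1_{G_D}F_{D,S}]\le e^{|S|Jm/k+o(m)} .
\]
A fraction at most $B^{-|S|}$ of the sets $D'$ have this intersection with $D$, and $\ln B\ge Jm/k$ for large $n$. Thus $\E X^2\le2^ke^{o(m)}$. The Paley--Zygmund inequality gives $\Pr(X\ge1/2)\ge e^{-o(m)}$.

On $G_D$ we have $F_D\le e^{Jm+o(m)}$. So with probability at least $e^{-o(m)}$, at least $e^{(R-J)m-o(m)}$ sets satisfy $\|h-b_D\|^2\le dm+o(m)$.

\smallskip\noindent\emph{Concentration.} Apply the bounded differences inequality to the number of rows that must be changed to reach this event. W.h.p.\ that number is $o(m)$. Thus w.h.p.\ there is a set $H_0$ of $o(m)$ rows such that at least $e^{(R-J)m-o(m)}$ sets $D$ satisfy $\sum_{t\notin H_0}(h-b_D)_t^2\le dm+o(m)$.

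Call $D$ \emph{bad} if some $H$ with $|H|\le2\delta m$ satisfies
\[
\sum_{t\notin H}(h-b_D)_t^2\le dm+o(m)\qquad\text{and}\qquad\sum_{t\in H}(h-b_D)_t^2>\varepsilon m/2 ,
\]
with the same $o(m)$ term. For fixed $D$ and $H$, these two events are independent. The first has probability at most $e^{\beta dm/2+o(m)}\prod_{t\notin H}\phi_t\le e^{-Jm+K\delta m+o(m)}$. Since $\E e^{(h-b_D)_t^2/(8s)}\le K$, the second has probability at most $e^{K\delta m-\varepsilon m/(16s)}$. There are $e^{O(\delta\ln(1/\delta))m}$ choices of $H$.

For small $\delta$, the expected number of bad sets is therefore at most $e^{(R-J-\varepsilon/(32s))m}$. By Markov's inequality, w.h.p.\ at least half of the sets found above are not bad. For these sets, any $\delta m$ rows together with $H_0$ contribute at most $\varepsilon m/2$. Both conclusions follow.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $A$ be any binary matrix. In the Z-channel model, assume also that $\max_D\|b_D\|^2=O(m)$. Suppose that a decoder succeeds with probability at least a fixed $\varepsilon>0$ on every $D$. Then, uniformly in $h\in\mathbb R^m$ and $v\ge0$,
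\[
\#\{D:\|b_D-h\|^2\le vm\}\le(1+v)^{m/2}e^{o(m)} .
\]
\end{lemma}
\begin{proof}
In the Z-channel model, add an independent uniform variable on $(-\frac12,\frac12)$ to each $y_t$. The decoder can remove it by rounding. In both models, $Y$ now has a density $f_D$. We claim that w.h.p., uniformly in $D$,
\begin{equation}\label{eq:dens}
f_D(Y)\le(2\pi e)^{-m/2}e^{o(m)} .
\end{equation}
For Gaussian noise this follows from $\|N\|^2\sim m$.

For the Z-channel, only $O(m/\sqrt k)$ tests have $|k_t-k/2|>k^{3/4}$. Each has density at most $\nu$, so together they contribute a factor at most $e^{o(m)}$. For the other tests, the local limit theorem shows that the density of $N_t$ converges uniformly to the standard normal density $\phi$. Their log-densities are eventually at most $\ln(\phi(N_t)+x)$, for any fixed $x>0$. Apply the law of large numbers to these bounded variables and then let $x\to0$. This gives \eqref{eq:dens}.

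If $\|b_D-h\|^2\le vm$, then w.h.p.\ $Y$ lies in the ball around $h$ of squared radius $(1+o(1))(1+v)m$. This ball has volume at most $(2\pi e(1+v))^{m/2}e^{o(m)}$. By \eqref{eq:dens}, the part of it that is decoded as $D$ has volume at least $(\varepsilon-o(1))(2\pi e)^{m/2}e^{-o(m)}$. These parts are disjoint, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:calc}
Let $s>0$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] $U(\gamma s)\ge\gamma U(s)$.
\item[(b)] If $R'=L(s)$, $\gamma\le\alpha\le2-\gamma$ and $w=\min\{1,\alpha I^{-1}(\alpha R')/\gamma\}$, then $r(\gamma s,w)\ge\gamma R'$.
\item[(c)] $L(s)<U(s)<C(s)$. Moreover, $U(2s)<C(s)$ for $s\ge15$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $\kappa=\gamma\tau$ in \eqref{eq:U} and use $\ln(1+\gamma\tau)\ge\gamma\ln(1+\tau)$.

\smallskip
(b) At the maximizer in \eqref{eq:r} we have $P(q+w)=q^2-1$. Using $\ln q\ge2(q-1)/(q+1)$,
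\[
2r=\ln q-(1-w)\frac{q-1}{q+1}\ge(1+w)\frac{q-1}{q+1}.
\]
Differentiating \eqref{eq:r} at the maximizer now gives
\begin{equation}\label{eq:der}
2\,\partial_wr=1-\frac1q\in(0,1),\qquad 2P\,\partial_Pr=\frac{(q-1)(q+w)}{q(q+1)}\le\min\{1,2r\}.
\end{equation}
In particular, $r(P,w)/P$ is nonincreasing in $P$. Put $u=I^{-1}(R')$, so that $r(s,u)=R'$. If $w\ge u$, then $r(\gamma s,w)\ge\gamma r(s,u)$, as required.

Suppose $w<u$. Then $\alpha=1+x$ with $0<x\le1-\gamma$. For $\alpha\ge1$, the derivative of $\ln I^{-1}(\alpha R')$ in $\alpha$ is $-2R'/(1-I^{-1}(\alpha R'))\ge-2R'/(1-u)$. Hence
\[
0>\ln\frac wu\ge\ln\frac{1+x}{1-x}-\frac{2R'x}{1-u}\ge2x\Bigl(1-\frac{R'}{1-u}\Bigr).
\]
So $R'>1-u$, that is, $\ln(1/u)>3(1-u)$. By convexity this fails on $[0.1,1]$, so $u<0.1$ and $R'>0.9$. The same display and $2R'\le\ln(1/u)$ give
\[
u-w\le u\ln\frac uw\le\frac{u\ln(1/u)}{1-u}\,x\le0.26\,(1-\gamma).
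\]
If $\gamma\ge\frac12$, then \eqref{eq:der} gives
\[
2r(\gamma s,w)\ge2R'+\ln\gamma-0.26(1-\gamma)\ge2R'-(2\ln2+0.26)(1-\gamma)\ge2\gamma R'.
\]
If $\gamma<\frac12$, it gives $r(\gamma s,w)\ge2\gamma\,r(s/2,0)\ge\gamma(2R'-\ln2-0.1)\ge\gamma R'$.

\smallskip
(c) Put $T=1+\tau$, so that $s=T(T-1)$. Use $\ln q\le2\ln T+q/T^2-1$. At $P=s$ and $w=1/T$, the expression in braces in \eqref{eq:r} is at most
\[
2\ln T-1+\frac{T+1-q/T-T/q}{s}\le2\ln T-1+\frac1T=2U(s).
\]
Equality would need both $q=T^2$ and $q=T$, so $r(s,1/T)<U(s)$. Also $I(1/T)=U(s)-\frac12\ln T<U(s)$, so $I^{-1}(U(s))<1/T$. Thus $r(s,I^{-1}(U(s)))<U(s)$, which means $L(s)<U(s)$.

With $x=1/T$,
\[
2C(s)-2U(s)=\ln(1-x+x^2)+1-x\ge(1-x)\Bigl(1-\frac{x}{1-x+x^2}\Bigr)>0 .
\]

Finally, let $\tau(1+\tau)=2s$ and $x=1/(1+\tau)$. Then $2C(s)-2U(2s)=\ln\frac{1-x+2x^2}{2}+1-x$. If $s\ge15$, then $x\le1/6$. The expression decreases on this range, so it is at least $\ln\frac49+\frac56>0$.
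\end{proof}

\end{document}
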